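# A short proof of strong convergence for the viscosity forward-backward method with the implicit midpoint rule in uniformly convex and q-uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Yang and Zhao. In a uniformly convex and $q$-uniformly smooth Banach space, their viscosity forward-backward method with the implicit midpoint rule converges strongly to a zero of $A+B$. Here $A$ is inverse strongly accretive of order $q$, $B$ is m-accretive, a zero exists, and the parameters and errors satisfy their conditions. We apply uniform convexity directly to the midpoint of two consecutive iterates, so that one scalar inequality controls the iteration. No convergence theorem for approximating curves and no lemma on real sequences is assumed. The proof also admits the upper endpoint of their step size interval.

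*Keywords:* Accretive operator, forward-backward algorithm, implicit midpoint rule, viscosity approximation, uniform convexity.

*2020 MSC:* 47H06, 47H09, 47J25.

## 1. Introduction

Given a real Banach space $X$ and operators $A:X\to X$ and $B:X\to 2^X$, consider the inclusion

$$0\in Ax+Bx. \tag{1.1}$$

Forward-backward splitting [9, 15] approaches (1.1) through the mappings $J_r^B(I-rA)$, where $J_r^B=(I+rB)^{-1}$. To obtain convergence in norm, one mixes in a fixed anchor or, following Moudafi [14] and Xu [20], a contraction $f$.

In 2012, López et al. [10] proved strong convergence of an anchored forward-backward method in uniformly convex and $q$-uniformly smooth spaces. Cholamjiak [4] later treated the scheme

$$x_{n+1}=\alpha_nu+\lambda_nx_n+\delta_nJ^B_{r_n}(I-r_nA)x_n+e_n.$$

In Hilbert spaces, the implicit midpoint rule for a nonexpansive mapping was studied by Alghamdi et al. [1], and its viscosity version by Xu et al. [21]. In 2017, Yang and Zhao [22] combined these ideas in the iteration

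$$x_{n+1}=\alpha_nf(x_n)+\lambda_nx_n+\delta_nJ^B_{r_n}(I-r_nA)\Big(\frac{x_n+x_{n+1}}2\Big)+e_n,\quad n\geqslant1. \tag{1.2}$$

Their main result [22, Theorem 3.2] is the strong convergence of (1.2), under the hypotheses recalled in Section 3. Its proof passes to an error-free sequence, bounds that sequence, and estimates $q$-th powers of distances. It rests on nine quoted lemmas. These include Reich's convergence theorem [16], a refined inequality for $J_r^B(I-rA)$ from [10], and a lemma of He and Yang [6] on real sequences.

The closest general result known to us is that of Aoyama and Toyoda [2, Theorems 3.1 and 4.6], on explicit iterations of strongly nonexpansive sequences. To use it for (1.2), one would have to make the step explicit, verify strong nonexpansiveness, and remove the errors. Its proof relies on a version of Reich's theorem, on Maingé's lemma [11], and on a further recursion lemma. It runs the asymptotic regularity argument twice and needs a second sequence to handle $f$.

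The aim of this paper is to prove the theorem of Yang and Zhao directly. Two observations shorten the argument.

1. The midpoint already supplies the necessary averaging. If a step does not noticeably reduce the distance to a solution $z$, then $x_n$, $x_{n+1}$ and their midpoint are almost equally far from $z$. Uniform convexity then makes $x_{n+1}-x_n$ small. Hence plain nonexpansiveness replaces both strong nonexpansiveness and the refined inequality of [10].
2. At such steps, applying a norming functional to (1.2) gives a single inequality, (3.8) below. It yields boundedness, the smallness of the midpoint defect, and the final contradiction. We therefore need no error-free sequence, no separate boundedness proof, and no lemma on real sequences.

Apart from the definitions, the proof uses only Banach's contraction principle and the inequality that defines the constant $k_q$ in the theorem. In particular, we prove the part of Reich's theorem that we need.

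Several ingredients come from earlier work. Combining averaging with uniform convexity goes back to Krasnosel'skii [8], and Hilbert space estimates of this kind for implicit steps appear in [1] and [18, Lemma 4.1]. Examining only the steps at which the distance fails to decrease is Maingé's idea [11]. Proposition 3.1 is a known consequence of [16, 20]; compare [17] and [2, Lemma 2.2]. Our proof of it shortens the asymptotic center argument of Morales [12], as presented for uniformly convex spaces by Kohlenbach and Sipoş [7]. Our contribution is the direct proof of Theorem 3.2.

## 2. Preliminaries

In Sections 2 and 3, $X$ is a real uniformly convex and $q$-uniformly smooth Banach space, with $1<q\leqslant2$. We write $\mathrm{Fix}(T)$ for the set of fixed points of a mapping $T$.

We use uniform convexity in its sequential form: for bounded sequences $\{u_n\}$ and $\{u_n'\}$,

$$\max\{\|u_n\|,\|u_n'\|\}-\Big\|\frac{u_n+u_n'}2\Big\|\to0\quad\Longrightarrow\quad u_n-u_n'\to0. \tag{2.1}$$

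Indeed, along any subsequence on which the three norms converge, they have the same limit. If this limit is positive, normalize $u_n$ and $u_n'$ and apply the definition of uniform convexity.

Let $j=j_q$ be the generalized duality mapping. Thus $j(x)$ is the unique functional with $\langle x,j(x)\rangle=\|x\|^q$ and $\|j(x)\|=\|x\|^{q-1}$, and $j(-x)=-j(x)$. The $q$-uniform smoothness coefficient $k_q>0$ is the constant on the right of

$$0\leqslant\|x+h\|^q-\|x\|^q-q\langle h,j(x)\rangle\leqslant k_q\|h\|^q,\quad x,h\in X; \tag{2.2}$$

see [19, Corollary 1]. The left inequality expresses the convexity of $\|\cdot\|^q$. Using (2.2) once at $y$ and twice at $x$, we get

$$q\langle h,j(y)\rangle\leqslant\|y+h\|^q-\|y\|^q\leqslant q\langle h,j(x)\rangle+k_q\|y-x+h\|^q.$$

Taking the supremum over $\|h\|=\|y-x\|$ shows that $j$ is uniformly continuous:

$$\|j(y)-j(x)\|\leqslant\frac{2^qk_q}{q}\|y-x\|^{q-1}. \tag{2.3}$$

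The first lemma is Edelstein's result on asymptotic centers [5]. We include its proof.

**Lemma 2.1.** *If $\{z_m\}$ is bounded in $X$, then $R(y)=\limsup_{m\to\infty}\|z_m-y\|$ has exactly one minimizer in $X$.*

*Proof.* Let $\{y_k\}$ and $\{y_k'\}$ be minimizing sequences. For each $k$, the definition of $R$ provides an index $m=m(k)$ with

$$\|z_m-y_k\|\leqslant R(y_k)+\frac1k,\qquad\|z_m-y_k'\|\leqslant R(y_k')+\frac1k,\qquad\Big\|z_m-\frac{y_k+y_k'}2\Big\|\geqslant\inf R-\frac1k.$$

By (2.1), $y_k-y_k'\to0$. This gives uniqueness. Applied to any two subsequences of one minimizing sequence, it also shows that this sequence is Cauchy. Its limit is a minimizer because $R$ is continuous. □

An operator $B:X\to2^X$ is *accretive* if $\langle u-u',j(x-y)\rangle\geqslant0$ whenever $u\in Bx$ and $u'\in By$. It is *m-accretive* if, in addition, $I+sB$ is onto for every $s>0$. An operator $A:X\to X$ is *$\alpha$-inverse strongly accretive ($\alpha$-isa) of order $q$*, where $\alpha>0$, if

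$$\langle Ax-Ay,j(x-y)\rangle\geqslant\alpha\|Ax-Ay\|^q,\quad x,y\in X.$$

For such operators we put

$$r_*=(\alpha q/k_q)^{1/(q-1)},\qquad T_s=J_s^B(I-sA).$$

The following facts are standard; compare [10, Section 3].

**Lemma 2.2.** *Let $A$ be $\alpha$-isa of order $q$, let $B$ be m-accretive, and let $r,s\in(0,r_*]$. Then $T_s$ is nonexpansive, $\mathrm{Fix}(T_s)=(A+B)^{-1}(0)$, and*

$$\|x-T_rx\|\leqslant\Big(2+\frac rs\Big)\|x-T_sx\|,\quad x\in X. \tag{2.4}$$

*Proof.* For $u\in Bx$ and $u'\in By$, accretivity gives $\|x-y\|^q\leqslant\langle(x+su)-(y+su'),j(x-y)\rangle$. Hence $J_s^B$ is single-valued and nonexpansive. By (2.2),

$$\|(I-sA)x-(I-sA)y\|^q\leqslant\|x-y\|^q-s(\alpha q-k_qs^{q-1})\|Ax-Ay\|^q\leqslant\|x-y\|^q.$$

So $I-sA$ and $T_s$ are nonexpansive. The equation $x=T_sx$ means exactly that $-Ax\in Bx$.

Finally, let $y=T_sx$. Then $u=(x-sAx-y)/s$ belongs to $By$, so $y=J_r^B(y+ru)$. Therefore

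$$\|y-T_ry\|\leqslant r\|u+Ay\|=\frac rs\|(I-sA)x-(I-sA)y\|\leqslant\frac rs\|x-y\|.$$

Now (2.4) follows from $\|x-T_rx\|\leqslant2\|x-y\|+\|y-T_ry\|$. □

## 3. Main results

We first construct the point that will be the limit of the iteration.

**Proposition 3.1.** *Let $X$ be uniformly convex and $q$-uniformly smooth. Let $T:X\to X$ be nonexpansive with $\mathrm{Fix}(T)\neq\emptyset$, and let $f:X\to X$ be a contraction with coefficient $\beta\in[0,1)$. Then there is $z\in\mathrm{Fix}(T)$ such that*

$$\limsup_{n\to\infty}\langle f(z)-z,j(w_n-z)\rangle\leqslant0 \tag{3.1}$$

*for every bounded sequence $\{w_n\}$ with $w_n-Tw_n\to0$.*

*Proof.* For $m\geqslant1$, let $z_m$ be the fixed point of the contraction $(f+mT)/(m+1)$, so that

$$f(z_m)-z_m=m(z_m-Tz_m).$$

Since $T$ is nonexpansive, $\langle(I-T)w-(I-T)z_m,j(w-z_m)\rangle\geqslant0$ for all $w\in X$. Hence

$$\langle f(z_m)-z_m,j(w-z_m)\rangle\leqslant m\|w-Tw\|\,\|w-z_m\|^{q-1}. \tag{3.2}$$

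For $w=p\in\mathrm{Fix}(T)$, this reads $\|z_m-p\|^q\leqslant\langle f(z_m)-p,j(z_m-p)\rangle$, and so

$$(1-\beta)\|z_m-p\|^q\leqslant\langle f(p)-p,j(z_m-p)\rangle. \tag{3.3}$$

Thus $\{z_m\}$ is bounded, and consequently $z_m-Tz_m\to0$.

Let $z$ be the minimizer of the function $R$ in Lemma 2.1. From $\|z_m-Tz\|\leqslant\|z_m-Tz_m\|+\|z_m-z\|$ we get $R(Tz)\leqslant R(z)$, so $Tz=z$ by uniqueness. Put $v=f(z)-z$ and let $0<t<1/q$. By (2.2), and by (3.3) with $p=z$,

$$\|z_m-z-tv\|^q\leqslant\big(1-qt(1-\beta)\big)\|z_m-z\|^q+k_qt^q\|v\|^q.$$

Taking upper limits and using $R(z)\leqslant R(z+tv)$, we obtain

$$q(1-\beta)R(z)^q\leqslant k_qt^{q-1}\|v\|^q.$$

Letting $t\to0$ gives $R(z)=0$, that is, $z_m\to z$.

Now let $\{w_n\}$ be as in the statement. For each fixed $m$, (3.2) gives

$$\limsup_{n\to\infty}\langle f(z_m)-z_m,j(w_n-z_m)\rangle\leqslant0.$$

As $m\to\infty$, the pairing tends to $\langle v,j(w_n-z)\rangle$ uniformly in $n$, by (2.3) and the boundedness of $\{w_n\}$. This proves (3.1). □

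The next theorem contains [22, Theorem 3.2]. The hypotheses are the same, except that [22] requires $\limsup_{n\to\infty}r_n<r_*$ in (ii).

**Theorem 3.2.** *Let $X$ be a uniformly convex and $q$-uniformly smooth real Banach space, $1<q\leqslant2$. Suppose that $A:X\to X$ is $\alpha$-isa of order $q$, that $B:X\to2^X$ is m-accretive, and that $\Omega=(A+B)^{-1}(0)\neq\emptyset$. Let $f:X\to X$ be a contraction with coefficient $\beta\in[0,1)$. Let $\{x_n\}$ satisfy (1.2), where $e_n\in X$, $r_n>0$, and $\alpha_n,\lambda_n,\delta_n\in[0,1]$ have sum $1$. Suppose that*

(i) *$\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n=\infty$;*

(ii) *$\liminf_{n\to\infty}r_n>0$, and $r_n\leqslant r_*=(\alpha q/k_q)^{1/(q-1)}$ for all large $n$;*

(iii) *$\liminf_{n\to\infty}\delta_n>0$;*

(iv) *$\sum_{n=1}^\infty\|e_n\|<\infty$ or $\|e_n\|/\alpha_n\to0$.*

*Then $\{x_n\}$ converges strongly to a point $z\in\Omega$.*

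*Proof.* After discarding finitely many terms, we may assume that $r_n\leqslant r_*$ for all $n$. Let $z$ be the point given by Proposition 3.1 for $T=T_{r_*}$. By Lemma 2.2, $z\in\Omega$, and every $T_{r_n}$ is nonexpansive and fixes $z$. Put

$$v=f(z)-z,\qquad d_n=\|x_n-z\|,\qquad y_n=\frac{x_n+x_{n+1}}2,\qquad g_n=\frac{d_n+d_{n+1}}2-\|y_n-z\|\geqslant0.$$

Fix $\varepsilon>0$, and let $c=(1-\beta)\varepsilon/3$ and $\sigma_n=\max\{\|e_n\|-c\alpha_n,0\}$. Under either alternative in (iv), we have $\sum\sigma_n<\infty$ and $e_n\to0$. We claim that, for all large $n$,

$$d_{n+1}\leqslant\max\{\varepsilon,\ d_n-c\alpha_n+2\sigma_n\}. \tag{3.4}$$

The claim implies the theorem. Indeed, for large $N$ and all $n\geqslant N$, induction on $n$ gives

$$d_{n+1}\leqslant\max\Big\{\varepsilon,\ d_N-c\sum_{k=N}^n\alpha_k\Big\}+2\sum_{k=N}^n\sigma_k.$$

By (i), $\limsup_n d_n\leqslant\varepsilon+2\sum_{k\geqslant N}\sigma_k$. Letting $N\to\infty$ and then $\varepsilon\to0$, we get $d_n\to0$.

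Suppose, then, that (3.4) fails on an infinite set $S$ of indices:

$$d_{n+1}>\varepsilon\quad\text{and}\quad d_{n+1}-d_n>2\sigma_n-c\alpha_n,\qquad n\in S. \tag{3.5}$$

From now on $n\in S$, and all limits are taken along $S$. The functional $\varphi_n=j(x_{n+1}-z)/d_{n+1}^{\,q-1}$ has norm one and takes the value $d_{n+1}$ at $x_{n+1}-z$. Subtracting $z$ from (1.2) and applying $\varphi_n$, we find

$$d_{n+1}\leqslant\alpha_n\big(\beta d_n+\langle v,\varphi_n\rangle\big)+\lambda_nd_n+\delta_n\|y_n-z\|+c\alpha_n+\sigma_n. \tag{3.6}$$

Since $\lambda_n=1-\alpha_n-\delta_n$, this is the same as

$$\Big(1-\frac{\delta_n}2\Big)(d_{n+1}-d_n)+\delta_ng_n\leqslant\alpha_n\big(\langle v,\varphi_n\rangle+c-(1-\beta)d_n\big)+\sigma_n. \tag{3.7}$$

The factor $1-\delta_n/2$ lies in $[\frac12,1]$, so by (3.5) the first term on the left exceeds $\sigma_n-c\alpha_n$. Therefore

$$0\leqslant\delta_ng_n<\alpha_n\big(\langle v,\varphi_n\rangle+2c-(1-\beta)d_n\big). \tag{3.8}$$

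In particular, the last factor is positive:

$$(1-\beta)d_n<\langle v,\varphi_n\rangle+2c. \tag{3.9}$$

Since $\langle v,\varphi_n\rangle\leqslant\|v\|$, we can read off three facts:

- $\{d_n\}_{n\in S}$ is bounded, by (3.9);
- $g_n\to0$, by (3.8), (i) and (iii);
- $d_{n+1}-d_n\to0$, by the lower bound (3.5) and the upper bound (3.7).

Thus (2.1) applies to $x_n-z$ and $x_{n+1}-z$, and gives $x_{n+1}-x_n\to0$. Returning to (1.2), we see that

$$\delta_n(T_{r_n}y_n-x_n)=x_{n+1}-x_n-\alpha_n\big(f(x_n)-x_n\big)-e_n\to0.$$

By (iii), the mutual distances of $x_n$, $y_n$, $x_{n+1}$ and $T_{r_n}y_n$ all tend to zero. As $T_{r_n}$ is nonexpansive, $x_{n+1}-T_{r_n}x_{n+1}\to0$. Hence $x_{n+1}-Tx_{n+1}\to0$, by (2.4) and (ii).

Now (3.1) applies to $\{x_{n+1}\}_{n\in S}$. Since $d_{n+1}>\varepsilon$, it yields $\limsup\langle v,\varphi_n\rangle\leqslant0$. Also $\liminf d_n=\liminf d_{n+1}\geqslant\varepsilon$. Passing to the limit in (3.9), we obtain

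$$3c=(1-\beta)\varepsilon\leqslant2c,$$

a contradiction. This proves (3.4) and the theorem. □

The case $\lambda_n=0$ recovers [22, Corollary 3.3].

**Corollary 3.3.** *Let $X$, $A$, $B$, $\Omega$ and $f$ be as in Theorem 3.2. Suppose that $\alpha_n\in[0,1]$, $r_n>0$ and $e_n\in X$ satisfy* (i), (ii) *and* (iv)*. Then every sequence with*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J^B_{r_n}(I-r_nA)\Big(\frac{x_n+x_{n+1}}2\Big)+e_n,\quad n\geqslant1,$$

*converges strongly to a point of $\Omega$.*

*Proof.* Here $\delta_n=1-\alpha_n\to1$, so (iii) holds. □

**Remark 3.4.** Whenever $r_n\leqslant r_*$, the right side of (1.2) is a contraction in $x_{n+1}$ with coefficient at most $1/2$. So the implicit step has a unique solution.

**Remark 3.5.** The midpoint is essential to this proof. Take $X=\mathbb R$, $q=2$, $k_2=1$, $A=I$, $\alpha=1$ and $B=0$. With $r_n=r_*=2$ we have $T_{r_n}=-I$. Let $f\equiv1$, $\lambda_n=0$, $e_n=0$, $\alpha_{2k-1}=0$, $\alpha_{2k}=1/k$ and $x_1=1$. By Theorem 3.2, the sequence (1.2) converges to $0$. If the midpoint is replaced by $x_n$, the iterates are $(-1)^{n-1}$ and do not converge.

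## 4. Applications

The two applications in [22] follow, now with the endpoint step size included. Let $H$ be a real Hilbert space, so that $q=2$, $k_2=1$ and $r_*=2\alpha$. In both theorems below, $f$ is a contraction on $H$, the numbers $\alpha_n,\lambda_n,\delta_n\in[0,1]$ have sum $1$, and conditions (i), (iii) and (iv) of Theorem 3.2 hold.

We begin with convex minimization.

**Theorem 4.1.** *Under the assumptions of this section, let $F:H\to\mathbb R$ be convex and differentiable with a $(1/L)$-Lipschitz gradient, where $L>0$. Let $G:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and suppose that $F+G$ has a minimizer. If $r_n>0$, $\liminf r_n>0$ and $r_n\leqslant2L$ for all large $n$, then every sequence with*

$$x_{n+1}=\alpha_nf(x_n)+\lambda_nx_n+\delta_n(I+r_n\partial G)^{-1}(I-r_n\nabla F)\Big(\frac{x_n+x_{n+1}}2\Big)+e_n$$

*converges strongly to a minimizer of $F+G$.*

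*Proof.* By the Baillon–Haddad theorem [3], a $(1/L)$-Lipschitz gradient of a convex function on $H$ is $L$-isa of order $2$. The subdifferential of a proper, convex, lower semicontinuous function on $H$ is m-accretive [13]. The zeros of $\nabla F+\partial G$ are the minimizers of $F+G$, so Theorem 3.2 applies. □

Next we consider a linear equation.

**Theorem 4.2.** *Under the assumptions of this section, let $C\neq0$ be a bounded linear operator on $H$, and let $b$ belong to its range. If $r_n>0$, $\liminf r_n>0$ and $r_n\leqslant2/\|C\|^2$ for all large $n$, then every sequence with*

$$x_{n+1}=\alpha_nf(x_n)+\lambda_nx_n+\delta_n\big(y_n-r_nC^*(Cy_n-b)\big)+e_n,\qquad y_n=\frac{x_n+x_{n+1}}2,$$

*converges strongly to a solution of $Cx=b$.*

*Proof.* Apply Theorem 4.1 with $F(x)=\frac12\|Cx-b\|^2$, $G=0$ and $L=1/\|C\|^2$. □
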